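# Asymptotic normality of directional regression estimates through a bisector identity

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wind directions, the orientation of magnetic fields and the headings of animals are all recorded as unit vectors. The statistical study of such observations goes back at least to Fisher (1953). When a direction depends on covariates and no parametric model is available, one may smooth the responses in the surrounding Euclidean space and then rescale the result to length one.

Boente and Fraiman studied this procedure for general weights in *Nonparametric regression for directional data*. Their main distributional result, Theorem 3.3, states that asymptotic normality passes from the Euclidean smoother to its direction at every point where the Euclidean regression function is not zero. Later work on smoothing spherical responses includes Di Marzio, Panzera and Taylor (2014), and Lin, St. Thomas, Zhu and Dunson (2017), who allow responses on embedded manifolds. The analogous problem without covariates is treated by Hendriks, Landsman and Ruymgaart (1996).

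We know of two ways of proving the theorem. Boente and Fraiman write the standardized error as a nonlinear function, depending on $n$, of the standardized Euclidean error. They then apply a convergence theorem of Rubin for varying maps (see Anderson (1963)). The shorter and now customary way is the delta method (van der Vaart (1998), Theorem 3.1), used in this form, for example, by Alamoudi, Paige and Patrangenaru (2026, Proposition 3.1). Written out, it has three steps: differentiate $a\mapsto a/\|a\|$, show that the stochastic remainder is negligible, and apply Slutsky's lemma.

Here we give a proof in which the first two steps do not occur. For every sample, the error in the direction is exactly a scalar multiple of an orthogonal projection of the Euclidean error. The reason is that the diagonals of a rhombus are perpendicular. Slutsky's lemma then gives the full theorem, with no derivative, no remainder and no separate treatment of samples for which the smoother vanishes.

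The geometry is classical: our identity is a vector form of the inequality of Dunkl and Williams (1964) for inner product spaces. Writing an increment as a continuous matrix times the increment of the argument is Carathéodory's approach to differentiation (see Kuhn (1991)). Our contribution is to use the projection along the bisector as that matrix, a choice we have not found in earlier proofs of this theorem.

Section 2 introduces the regression function and proves the identity. Section 3 applies it to the estimates and contains the main theorem. Section 4 comments on dependent observations and adds a finite sample bound.

**2. Mean directions and the bisector identity.** Let $(X,Y)$ take values in $\mathbf R^d\times\mathcal S_{p-1}$, where $\mathcal S_{p-1}$ is the unit sphere of $\mathbf R^p$, and put $r(x)=E(Y\mid X=x)$. Following Boente and Fraiman, wherever $r(x)\ne0$ we take the directional regression function to be

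$$g(x)=r(x)/\|r(x)\|.$$

For $w\in\mathbf R^p$, let $Q(w)$ be the orthogonal projection onto $\{z:w'z=0\}$. Thus $Q(0)=I$ and

$$Q(w)=I-ww'/\|w\|^2\qquad\text{for } w\ne0 .$$

In particular, $Q$ is continuous away from the origin, and $\|Q(w)z\|\le\|z\|$ for all $w$ and $z$.

LEMMA 2.1. *Let $u,v$ be unit vectors, and let $a=\|a\|u$ and $b=\|b\|v$ with $b\neq0$. Then*

$$u-v=\frac{2}{\|a\|+\|b\|}\,Q(u+v)\,(a-b). \tag{2.1}$$

Proof. Write $Q=Q(u+v)$. We have $Q(u+v)=0$ when $Q$ is applied to the vector $u+v$; that is, $Qu+Qv=0$. Since $(u+v)'(u-v)=\|u\|^2-\|v\|^2=0$, we also have $Qu-Qv=u-v$. Hence $Qu=-Qv=(u-v)/2$, and

$$Qa-Qb=\|a\|\,Qu-\|b\|\,Qv=(\|a\|+\|b\|)(u-v)/2 .\qquad ∎$$

REMARK 2.1. The lemma allows $u=-v$, and it allows $a=0$ with $u$ arbitrary. Taking norms in (2.1) gives $\|u-v\|\le2\|a-b\|/(\|a\|+\|b\|)$, which is the Dunkl–Williams inequality.

**3. Limit behavior of the normalized estimates.** Fix a point $x$ with $r(x)\ne0$, and write $r=r(x)$ and $g=g(x)$. Let $r_n=r_n(x)$ be any sequence of random vectors in $\mathbf R^p$. The case of interest is

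$$r_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,$$

with kernel, nearest neighbor, or nearest neighbor with kernel weights, but this form will not be used. Set $g_n=r_n/\|r_n\|$ if $r_n\neq0$, and let $g_n$ be the first canonical vector otherwise.

In both cases $r_n=\|r_n\|g_n$. Therefore Lemma 2.1 gives, for every sample,

$$g_n-g=M_n(r_n-r),\qquad M_n=\frac{2\,Q(g_n+g)}{\|r_n\|+\|r\|}. \tag{3.1}$$

**Consistency and convergence rates.**

Since a projection does not increase length, (3.1) yields

$$\|g_n-g\|\le 2\|r_n-r\|/\|r\| . \tag{3.2}$$

Thus convergence of $r_n$ to $r$, in probability or almost surely, implies convergence of $g_n$ to $g$ in the same sense and at least at the same rate. This covers the passage from $r_n$ to $g_n$ in Theorems 3.1 and 3.2 of Boente and Fraiman.

**Asymptotic distribution.**

Let $\xrightarrow{w}$ denote weak convergence and $\xrightarrow{p}$ convergence in probability, and put $H=Q(g)=I-gg'$.

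THEOREM 3.1. *Suppose that $r\ne0$ and that $\theta_n^{-1/2}(r_n-r)\xrightarrow{w}U$ for a random vector $U$ and positive numbers $\theta_n\to0$. Then*

$$\theta_n^{-1/2}(g_n-g)\xrightarrow{w}\|r\|^{-1}HU .$$

*In particular, if $U$ has distribution $N(\eta,B)$, the limit is $N(\eta_1,B_1)$ with*

$$\eta_1=\|r\|^{-1}H\eta,\qquad B_1=\|r\|^{-2}HBH'.$$

REMARK 3.1. The last assertion is Theorem 3.3 of Boente and Fraiman. The hypothesis on $r_n$ is theirs, except that $B$ need not be positive definite.

We use Slutsky's lemma in the following form (van der Vaart (1998), Lemma 2.8 and the comments following it).

LEMMA 3.1. *Let $U_n\xrightarrow{w}U$ in $\mathbf R^p$, and let $A_n$ be random $p\times p$ matrices with $A_n\xrightarrow{p}A$, where $A$ is constant. Then $A_nU_n\xrightarrow{w}AU$.*

PROOF OF THEOREM 3.1. Put $U_n=\theta_n^{-1/2}(r_n-r)$. Then $r_n-r=\theta_n^{1/2}U_n\xrightarrow{p}0$, and so $g_n\xrightarrow{p}g$ by (3.2). Since $Q$ is continuous at $2g\neq0$,

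$$M_n\xrightarrow{p}\frac{2\,Q(2g)}{2\|r\|}=\|r\|^{-1}H .$$

By (3.1) and Lemma 3.1,

$$\theta_n^{-1/2}(g_n-g)=M_nU_n\xrightarrow{w}\|r\|^{-1}HU .$$

If $U$ is $N(\eta,B)$, this linear image of $U$ is $N(\eta_1,B_1)$. ∎

**4. Some extensions.**

**Dependent observations.** Neither (3.2) nor Theorem 3.1 involves the joint law of the data. Both therefore apply to mixing sequences, such as those in Section 4 of Boente and Fraiman, whenever $r(x)\ne0$ and the corresponding limit theorem for $r_n$ is available. Limit theorems for $r_n$ under particular weights are a separate matter and are not reproved here.

**A finite sample bound.** The orthogonality behind Lemma 2.1 also measures the effect of replacing $M_n$ by its limit. This bound is not needed for Theorem 3.1.

PROPOSITION 4.1. *If $r\ne0$, then for every sample*

$$\Big\|\,g_n-g-\frac{H(r_n-r)}{\|r\|}\Big\|\le\frac{\|g_n-g\|\,\|r_n-r\|}{\|r\|}\le\frac{2\|r_n-r\|^2}{\|r\|^2}.$$

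Proof. Put $\alpha=\|r_n\|$, $\beta=\|r\|$, $D=g_n-g$ and $S=g_n+g$. Since $2(r_n-r)=(\alpha+\beta)D+(\alpha-\beta)S$ and $D'S=0$,

$$4\|r_n-r\|^2=(\alpha+\beta)^2\|D\|^2+(\alpha-\beta)^2\|S\|^2. \tag{4.1}$$

Moreover, $g'D=-\|D\|^2/2$ and $\|D\|^2+\|S\|^2=4$. It follows that $D=HD-\|D\|^2g/2$ and $\|HD\|^2=\|D\|^2\|S\|^2/4$. As $H(r_n-r)=\alpha HD$, we obtain

$$\beta D-H(r_n-r)=(\beta-\alpha)HD-\beta\|D\|^2g/2 .$$

The two terms on the right are orthogonal, so the squared norm of this vector is

$$\tfrac14\|D\|^2\big[(\alpha-\beta)^2\|S\|^2+\beta^2\|D\|^2\big].$$

By (4.1), this is at most $\|D\|^2\|r_n-r\|^2$. Taking square roots and dividing by $\beta$ gives the first inequality. The second follows from (3.2). ∎

The constants do not depend on $n$, $p$ or $x$. Hence, on any set where $\|r(x)\|\ge c>0$, the error of the linear approximation is at most $2c^{-2}\sup_x\|r_n(x)-r(x)\|^2$, the supremum being taken over that set.

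**References**

ALAMOUDI, M., PAIGE, R.L. and PATRANGENARU, V. (2026). *Extrinsic MANOVA for oriented projective shapes.* arXiv:2610.24021.

ANDERSON, T.W. (1963). *Asymptotic theory for principal component analysis.* Ann. Math. Statist. **34**, 122–148.

BOENTE, G. and FRAIMAN, R. *Nonparametric regression for directional data.* Manuscript.

DI MARZIO, M., PANZERA, A. and TAYLOR, C.C. (2014). *Nonparametric regression for spherical data.* J. Amer. Statist. Assoc. **109**, 748–763.

DUNKL, C.F. and WILLIAMS, K.S. (1964). *A simple norm inequality.* Amer. Math. Monthly **71**, 53–54.

FISHER, R.A. (1953). *Dispersion on a sphere.* Proc. Roy. Soc. Lond. A **217**, 295–305.

HENDRIKS, H., LANDSMAN, Z. and RUYMGAART, F. (1996). *Asymptotic behavior of sample mean direction for spheres.* J. Multivariate Anal. **59**, 141–152.

KUHN, S. (1991). *The derivative à la Carathéodory.* Amer. Math. Monthly **98**, 40–44.

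LIN, L., ST. THOMAS, B., ZHU, H. and DUNSON, D.B. (2017). *Extrinsic local regression on manifold-valued data.* J. Amer. Statist. Assoc. **112**, 1261–1273.

VAN DER VAART, A.W. (1998). *Asymptotic Statistics.* Cambridge: Cambridge University Press.
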